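# On the Number of Local Maxima of the Fractional Formulation for Independence Number of a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every maximal independent set of a graph is a local maximum of the polynomial fractional formulation for the independence number. We determine how far the converse fails in the random graph $G(n,p)$ with fixed $0<p<1$. With high probability the formulation has $\exp((c+o(1))\,n^{1/2}(\ln n)^{1/4})$ local maxima, where $c$ is given explicitly for both the continuous and the binary neighborhood. All but an exponentially small fraction of them have value $1/p+o(1)$, although the independence number is of order $\ln n$. We also find the size of the largest local maximum and the rate at which the count falls as the objective value rises.

**Key words:** Global optimization, Maximum independent set, Polynomial fractional programming, Random graphs, Spurious local maxima

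## 1. Introduction

A continuous formulation of a discrete problem is most useful when its local optima are understood. For the clique formulation of Motzkin and Straus (1965), the local optima were characterized by Gibbons et al. (1997), and the spurious ones can be removed by regularization (Hungerford and Rinaldi, 2019). Mahdavi Pajouh et al. (2013) studied the local maxima of a box-constrained quadratic formulation for independent sets. For the fractional formulation considered here, Balasundaram and Butenko (2006) proved that all maximal independent sets are local maxima and that all local maxima are dominating sets. They gave a four-vertex example of a spurious local maximum and removed all such points with a quadratic penalty. Their results leave open whether spurious local maxima are rare, and how poor they can be on a typical graph.

We answer both questions for $G(n,p)$ with fixed $p$. This graph typically has $\exp(O(\ln^2n))$ maximal independent sets. We show that the formulation has $\exp(\Theta(n^{1/2}(\ln n)^{1/4}))$ local maxima, and we determine the constant in the exponent. Nearly all of them have asymptotically the same value as the all-ones vector. We know of no earlier estimate for the number of spurious local maxima of this formulation in a random graph.

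The closest earlier work in method is that of Krivelevich et al. (2011). Using the enumeration formula of McKay and Wormald (1990), they showed that the largest regular induced subgraph of $G(n,1/2)$ has about $n^{2/3}$ vertices. We borrow their way of exposing the edges at the overlap of two sets in a second moment calculation. Our sets also obey a condition at every outside vertex, which forces them to be atypically sparse and changes the scale of the answer. Moreover, in the continuous neighborhood they need not be regular. Related landscape results are those of Bhamidi et al. (2017) on locally optimal submatrices and of Coja-Oghlan and Efthymiou (2015) on independent sets in sparse random graphs.

Section 2 collects notation and standard estimates, and Section 3 characterizes the local maxima in any graph. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 compares the original and the penalized formulation.

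## 2. Definitions and Notations

Let $G=(V,E)$ be a simple graph on $n$ vertices with independence number $\alpha(G)$. We write $N(v)$ for the set of neighbors of $v$, $G(S)$ for the subgraph induced by $S$, and $d_S(v)=|N(v)\cap S|$. A set is identified with its incidence vector. It is a *local maximum in the binary neighborhood* if no addition or deletion of one vertex increases the objective. A *local maximum in the continuous neighborhood* is a local maximum over $[0,1]^n$ in the usual sense.

Throughout, $p\in(0,1)$ is fixed and $q=1-p$. Implied constants may depend on $p$ and other fixed parameters. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Then $\bar\Phi(t)\ge\varphi(t)/(1+|t|)$ for all $t$, and $\bar\Phi(t)\sim\varphi(t)/t$ as $t\to\infty$. For $i=ps-t\sqrt{pqs}$, uniformly over $|t|=O(\sqrt{\ln s})$,

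$$P(\mathrm{Bin}(s,p)\le i)\sim\bar\Phi(t),\qquad P(\mathrm{Bin}(s,p)=i)\sim\frac{\varphi(t)}{\sqrt{pqs}},\tag{1}$$

where $i$ is an integer in the second formula (Feller, 1968, Chapter VII).

Let $P_\lambda$ be the law of $G(k,\lambda)$. Here $\lambda$ always lies in a fixed compact subinterval of $(0,1)$, and we put $b_k=(2\pi\lambda(1-\lambda)k)^{-1/2}$. If every graph in a family $\mathcal F$ has exactly $\lambda\binom k2$ edges, then

$$P_p(\mathcal F)=e^{-I(\lambda)\binom k2}P_\lambda(\mathcal F),\qquad I(\lambda)=\lambda\ln\frac\lambda p+(1-\lambda)\ln\frac{1-\lambda}q=\frac{(p-\lambda)^2}{2pq}+O(|p-\lambda|^3).\tag{2}$$

We need the following case of the formula of McKay and Wormald (1990). Suppose the integers $d_1,\dots,d_k$ have even sum $\lambda k(k-1)$ and differ from their mean by $O(1)$. Then

$$P_\lambda(\text{the degree vector is }(d_1,\dots,d_k))\sim\sqrt2\,e^{1/4}\prod_{i=1}^kP(\mathrm{Bin}(k-1,\lambda)=d_i)=\Theta(b_k^k).\tag{3}$$

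The last step is Stirling's formula, by which each factor is $(1+O(1/k))b_k$.

## 3. The Formulation and Its Local Maxima

Balasundaram and Butenko (2005) proved that

$$\alpha(G)=\max_{x\in[0,1]^n}f(x),\qquad f(x)=\sum_{v\in V}\frac{x_v}{1+\sum_{u\in N(v)}x_u},\tag{4}$$

and that every local maximum is binary. Note that $f(V)$ is the bound of Wei (1981). For $S\subseteq V$ and $v\in V$ put

$$a_S(v)=\sum_{u\in N(v)\cap S}\frac1{(1+d_S(u))^2}.$$

We begin by sharpening the first order conditions of Balasundaram and Butenko (2006) into a characterization.

**THEOREM 1.** *The local maxima of (4) in the continuous neighborhood are exactly the sets $S$ with*

$$a_S(v)<\frac1{1+d_S(v)}\quad(v\in S),\qquad a_S(v)>\frac1{1+d_S(v)}\quad(v\notin S).$$

*Proof.* As a function of $x_v$ alone, $f$ is strictly convex if $x_u>0$ for some $u\in N(v)$. Otherwise it is affine with slope 1. Hence at a local maximum either $x_v=1$ and $\partial f/\partial x_v>0$, or $x_v=0$ and $\partial f/\partial x_v<0$. Conversely, these strict signs make every feasible direction a descent direction, so they give a strict local maximum. At $S$ we have $\partial f/\partial x_v=1/(1+d_S(v))-a_S(v)$. □

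**THEOREM 2.** *A set $S$ is a local maximum of (4) in the binary neighborhood if and only if every component of $G(S)$ is regular and*

$$\sum_{u\in N(v)\cap S}\frac1{(1+d_S(u))(2+d_S(u))}\ge\frac1{1+d_S(v)}\qquad(v\notin S).$$

*Such a set is also a local maximum in the continuous neighborhood.*

*Proof.* The inequality says that adding $v$ does not increase $f$. Deleting an isolated vertex of $G(S)$ decreases $f$. With $h(k)=1/(k(k+1))$, deleting any other $v\in S$ changes $f$ by

$$\sum_{u\in N(v)\cap S}\big(h(d_S(u))-h(d_S(v))\big).$$

This is zero in a regular component. In an irregular component, some vertex of maximum degree has a neighbor of smaller degree, and deleting that vertex increases $f$.

For the last statement we apply Theorem 1. In a $d$-regular component, $a_S(v)=d/(d+1)^2<1/(d+1)$. For $v\notin S$, the sum in the present theorem is nonempty and hence smaller than $a_S(v)$. □

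**COROLLARY 1.** *If $G(S)$ is $d$-regular, then $S$ is a local maximum in either neighborhood if and only if $d_S(v)\ge d+1$ for all $v\notin S$.* □

The case $d=0$ gives the maximal independent sets.

## 4. Local Maxima in a Random Graph

Define

$$\Lambda=\Lambda_n=\Big(\frac n{4epq}\Big)^{1/2}\Big(\frac{2\ln n}\pi\Big)^{1/4},\qquad
\kappa=\begin{cases}3\sqrt3/2&\text{for the continuous neighborhood,}\\1&\text{for the binary neighborhood.}\end{cases}$$

**THEOREM 3.** *Fix $p\in(0,1)$ and let $G=G(n,p)$. For either neighborhood, the following hold whp.*

*(i) Formulation (4) has $\exp((\kappa+o(1))\Lambda)$ local maxima.*

*(ii) For fixed $\varepsilon>0$, all but a fraction $e^{-\Omega(\Lambda)}$ of the local maxima $S$ satisfy $|f(S)-1/p|\le\varepsilon$ and $\big||S|-\kappa\Lambda\big|\le\varepsilon\Lambda$.*

*(iii) The largest local maximum has $(e\kappa+o(1))\Lambda$ vertices.*

*(iv) For a fixed integer $j\ge1$ and fixed $\gamma$ with $j-1<\gamma-1/p<j$, the number of local maxima with $f(S)\ge\gamma$ is $\exp((q^{j/2}\kappa+o(1))\Lambda)$.*

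The constant $3\sqrt3/2$ arises because the degrees in a continuous local maximum may fall below a threshold by an average of $1/2$. Its logarithm is the entropy of the geometric distribution with that mean.

Both halves of the proof use the identity

$$\frac{en}{s\sqrt{2\pi pqs}}\left(\frac{s\sqrt{2\pi\ln n}}{2en}\right)^{1/2}=\frac{e\Lambda}s\tag{5}$$

and the following lemma. For $\lambda=1/2$, its second assertion is Lemma 2.2 of Krivelevich et al. (2011).

**LEMMA 1.** *Each value of $\mathrm{Bin}(k,\lambda)$ has probability at most $(1+O(1/k))b_k$. Each degree vector has probability $O(b_k^k)$ under $P_\lambda$.*

*Proof.* Put $\nu=\lambda(1-\lambda)$. Then $|1-\lambda+\lambda e^{i\theta}|\le e^{-\nu(1-\cos\theta)}$. For $\theta$ uniform on $[-\pi,\pi]$, Laplace's method gives

$$J(z):=\mathbb E\,e^{-z(1-\cos\theta)}=(2\pi z)^{-1/2}(1+O(1/z)).$$

By Fourier inversion, the first probability is at most $J(\nu k)$. The second is at most

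$$\mathbb E\exp\Big(-\nu\sum_{i<j}(1-\cos(\theta_i+\theta_j))\Big),$$

where the $\theta_i$ are independent and uniform.

Let $Z=\sum\cos\theta_i$. Then

$$2\sum_{i<j}\cos(\theta_i+\theta_j)=Z^2-\Big(\sum\sin\theta_i\Big)^2-\sum\cos2\theta_i\le Z^2+k-\frac{2Z^2}k.$$

Hence, with $z=\nu(k-2)$ and $Y=k-Z$,

$$\nu\sum_{i<j}(1-\cos(\theta_i+\theta_j))\ge\frac z{2k}(k^2-Z^2)=zY\Big(1-\frac Y{2k}\Big).$$

This bound is even in $Z$, so we may restrict to $Z\ge0$ at the cost of a factor 2. Let $A$ be a constant. The bound is at least $zY-A^2/8$ for $Y\le A$, and at least $zA/4+zY/4$ for $A<Y\le k$. The probability is therefore at most

$$2e^{A^2/8}J(z)^k+2e^{-zA/4}J(z/4)^k.$$

For large $k$ we have $J(z/4)\le3J(z)$. So for a large enough constant $A$ this is $O(J(z)^k)=O(b_k^k)$. □

## 5. Upper Bound

Let $M$ be the matrix with zero diagonal and entries $M_{uv}=\mathbf 1[uv\in E]-p$, and let $M_S$ be its principal submatrix on $S$. Let $\mathcal E$ be the event that $\|M_S\|\le4\sqrt{|S|\ln n}$ for all $S$.

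This event holds whp. Indeed, for $|S|=s$ and a unit vector $w$, Hoeffding's inequality gives $P(|w^TM_Sw|>2\sqrt{s\ln n})\le2n^{-4s}$. The norm is at most twice the maximum of $|w^TM_Sw|$ over a $1/4$-net of $9^s$ unit vectors, so a union bound suffices.

**LEMMA 2.** *Suppose that $\mathcal E$ holds, $n$ is large, and $S$ is a local maximum with $|S|\ge\sqrt n/\ln n$. Put $y_v=1+d_S(v)$. Then $S$ splits into sets $B$ and $T$ with no edges between them, where $|T|=O(\ln n)$ and $f(B)=1/p+o(1)$.*

*With $s=|B|$, there are a multiple $D$ of $1/s$ and a set $U\subseteq B$ with $|U|\le s^{0.2}$ such that:*

*(a) $D=ps+O(\sqrt{s\ln n})$ and $\sum_{v\in B}|y_v-D|=O(s\ln n)$;*

*(b) every vertex outside $S$ with no neighbor in $T$ has more than $D-\ln^2n$ neighbors in $B$;*

*(c) for $v\in B\setminus U$ we have $y_v=\tau_v-\sigma_v/2+\eta_v$, where $\sigma_v\ge0$, $\sum\sigma_v\le s$, $\sum|\eta_v|\le s^{0.96}$, and*

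$$\tau_v=D+\frac12-\frac12\sum_{u\in U}M_{vu}\Big(\frac{D^2}{y_u^2}-1\Big);$$

*(d) in the binary case, $U=\emptyset$ and $y_v=D$ for all $v\in B$.*

*Proof.* By Theorems 1 and 2, every $v\in S$ satisfies

$$0<\psi_v:=\frac1{y_v}-a_S(v)=y_v^{-2}-\sum_{u\in N(v)\cap S}(y_u^{-2}-y_v^{-2}).\tag{6}$$

We first separate the vertices of small degree. Let $m=|S|$. Since $\|M_S\mathbf 1\|_2^2\le16m^2\ln n$, the set $L=\{v\in S:y_v<pm/2\}$ has size $\ell=O(\ln n)$. Sum (6) over $S\setminus L$. The edges inside that set cancel, and we obtain

$$\sum_{u\in L}\ \sum_{v\in N(u)\cap(S\setminus L)}(y_u^{-2}-y_v^{-2})<\frac4{p^2m}.$$

All terms on the left are positive.

Let $T=\{u\in S:y_u<p^2m/16\}\subseteq L$ and $B=S\setminus T$. For $u\in T$ each term is at least $y_u^{-2}/2$. So $u$ has fewer than $8y_u^2/(p^2m)<y_u/2$ neighbors in $S\setminus L$. It has at least $y_u-\ell$ such neighbors, and therefore $y_u<2\ell$. A neighbor $v\in S$ of $u$ satisfies $1/y_v>a_S(v)\ge y_u^{-2}$. Thus $y_v<4\ell^2$ and $v\in T$. Hence no edge joins $T$ to $B$, and $y_v=\Theta(s)$ on $B$.

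Define $D$ by letting $D^{-2}$ be the mean of $y_v^{-2}$ over $B$; we round $D$ at the end. For $v\in B$ put

$$\xi_v=D^2/y_v^2-1,\qquad\sigma_v=D^2\psi_v,\qquad\zeta_v=\sum_{u\in N(v)\cap B}\xi_u.$$

Then $|\xi_v|=O(|y_v-D|/s)=O(1)$. Summing (6) over $B$ gives $\sum\sigma_v=s$. Since $\sum\xi_v=0$, we have $\zeta=(M_B-p\,\mathrm{Id})\xi$. The definition of $\psi_v$ becomes

$$\frac{D^2}{y_v}-y_v=\sigma_v-1+\zeta_v.\tag{7}$$

Let $Z=\sum_B|y_v-D|$. The left side of (7) has absolute value at least $|y_v-D|$. Also $\|\xi\|_2^2=O(\|\xi\|_1)=O(Z/s)$. Hence

$$Z\le2s+\sqrt s\,\|\zeta\|_2\le2s+O(\sqrt{sZ\ln n}).$$

It follows that $Z=O(s\ln n)$ and $\|\xi\|_1=O(\ln n)$. On $\mathcal E$, the mean degree of $G(B)$ is $ps+O(\sqrt{s\ln n})$. This proves (a), and $f(B)=s/D+O(Z/s^2)=1/p+o(1)$.

Suppose $w\notin S$ has $k$ neighbors in $B$ and none in $T$. Theorem 1 gives $1/(1+k)<(k+\|\xi\|_1)/D^2$. Hence $k>D-1-\|\xi\|_1$, which proves (b).

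Let $U=\{v\in B:|y_v-D|>s^{0.9}\}$, so that $|U|=O(s^{0.1}\ln n)$. Let $\xi'$ be $\xi$ with its entries on $U$ set to zero. Then $\|\xi'\|_2^2=O(s^{-0.1}\ln n)$. The left side of (7) equals $2(D-y_v)+(D-y_v)^2/y_v$. So the representation in (c) holds with

$$\eta_v=\frac{(D-y_v)^2}{2y_v}-\frac12\big((M_B-p\,\mathrm{Id})\xi'\big)_v.$$

Over $B\setminus U$, the first terms sum to $O(s^{-0.1}Z)$. The absolute values of the second terms sum to $O(s\sqrt{\ln n}\,\|\xi'\|_2)=O(s^{0.95}\ln n)$. Rounding $D$ to a multiple of $1/s$ changes each $\tau_v$ by $O(1/s)$, and so preserves (a)–(c).

Finally, every component of $G(B)$ has $\Theta(s)$ vertices. Two distinct components $C,C'$ would give $|\mathbf 1_C^TM\mathbf 1_{C'}|=\Omega(s^2)$, contrary to $\mathcal E$. So $G(B)$ is connected, and (d) follows from Theorem 2. □

On $\mathcal E$, let $X_{s,j}$ count the local maxima covered by Lemma 2 that have $|B|=s$ and $|T|=j$. Off $\mathcal E$, put $X_{s,j}=0$.

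**LEMMA 3.** *Uniformly in $s$ and $j$,*

$$\mathbb EX_{s,j}\le\Big((1+o(1))\frac{e\,q^{j/2}\kappa\Lambda}s\Big)^s\quad(s\le n^{0.7}),\qquad\mathbb EX_{s,j}\le n^{-s/30}\quad(s>n^{0.7}).$$

*Proof.* There are at most $(en/s)^se^{o(s)}$ choices of $(B,T,U,D)$. Fix one and write $D=ps-t\sqrt{pqs}$, where $t=O(\sqrt{\ln n})$. The conclusions of Lemma 2 restrict three disjoint sets of vertex pairs.

*Pairs between $T$ and $B$.* These are all nonedges with probability $q^{js}$.

*Pairs inside $B$.* Expose the pairs that meet $U$. This determines every $\tau_v$. We claim that at most $(\kappa+o(1))^s$ integer vectors $(y_v)_{v\in B\setminus U}$ remain possible. In the binary case (d) leaves only one.

In the continuous case put $\epsilon=s^{-0.02}$ and $k_v=\lfloor\tau_v+\epsilon\rfloor-y_v$. Since $k_v\le\epsilon+\sigma_v/2+|\eta_v|$, the positive $k_v$ sum to at most $(1/2+2\epsilon)s$. If $k_v<0$, then $\eta_v>\epsilon$ and $-k_v\le\eta_v+1\le2\eta_v/\epsilon$. So the negative $k_v$ have absolute sum at most $2\epsilon s$.

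The number of nonnegative integer vectors of length $s$ with sum at most $as$ is at most $((1+a)^{1+a}/a^a)^s$. The base equals $3\sqrt3/2$ at $a=1/2$ and tends to 1 as $a\to0$. Applying this to the positive and negative parts proves the claim.

Each possible vector prescribes the degrees of $G(B\setminus U)$. By (a), we need only consider vectors for which the mean of these degrees is $D+O(s^{0.2})$. The density is then $\lambda=p-t\sqrt{pq/s}+O(s^{-0.8})$. By (2) and Lemma 1, each vector has probability at most $(2\pi pqs)^{-s/2}e^{-t^2s/4+o(s)}$.

*Pairs between $S$ and $V\setminus S$.* Each outside vertex independently violates (b) with probability $q^j\rho$, where $\rho=P(\mathrm{Bin}(s,p)\le D-\ln^2n)\sim\bar\Phi(t)$.

Multiplying these estimates gives

$$\mathbb EX_{s,j}\le e^{o(s)}\Big(\frac{en\kappa}{s\sqrt{2\pi pqs}}\Big)^s\max_t\ q^{js}\exp\Big(-\frac{t^2s}4-q^j\rho\,(n-s-j)\Big).\tag{8}$$

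For $s>n^{0.7}$ it is enough to bound the maximum by 1. For $s\le n^{0.7}$ we claim that the maximum is at most

$$e^{o(s)}\Big(\frac{q^js\sqrt{2\pi\ln n}}{2en}\Big)^{s/2}.$$

If $t^2\ge2\ln(n/s)$, this follows from $e^{-t^2s/4}\le(s/n)^{s/2}$. Otherwise $|t|\le(1+o(1))\sqrt{\ln n}$, because $s\ge n^{1/2-o(1)}$. Hence $1/\rho\le(1+o(1))\sqrt{2\pi\ln n}\,e^{t^2/2}$. The claim then follows from the inequality $e^{-z}\le(s/(2ez))^{s/2}$ with $z=q^j\rho(n-s-j)$. Now apply (5). □

## 6. Lower Bound

**LEMMA 4.** *Fix $c\in(0,e)$ and $\varepsilon>0$. For either neighborhood, whp there are at least $\exp((\kappa c\ln(e/c)-\varepsilon)\Lambda)$ local maxima $S$ with $\big||S|-c\kappa\Lambda\big|\le\varepsilon\Lambda$ and $f(S)=1/p+o(1)$.*

*Proof.* **Construction.** Take $K=0$ in the binary case and a large fixed integer $K$ in the continuous case. Let $(\omega_0,\dots,\omega_K)$ be the probability vector proportional to $(3^{-i})$. Its mean $\mu$ is less than $1/2$; fix $\mu'\in(\mu,1/2)$. Put $\kappa'=\exp(-\sum\omega_i\ln\omega_i)$. Then $\kappa'=1$ for $K=0$, and $\kappa'\to3\sqrt3/2$ as $K\to\infty$.

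Let $s=c\kappa'\Lambda+O(1)$ be even. It suffices to find $(e/c+o(1))^s$ local maxima of size $s$ and value $1/p+o(1)$.

Let $d=ps-t\sqrt{pqs}$ be the largest integer with $\rho:=P(\mathrm{Bin}(s,p)\le d)\le s/(2n)$. By (1),

$$t\sim\sqrt{\ln n},\qquad\rho\sim\frac s{2n}\sim\frac{\varphi(t)}t.$$

In particular, $s\rho$, $n\rho^2$ and $s^2/n$ are all $O(\sqrt{\ln n})$. Each point probability within $n^{0.04}$ of $d$ is $O(\rho t/\sqrt s)$, so

$$P(\mathrm{Bin}(s,p)\le d+i)=\rho\,(1+O(n^{-1/5}))\qquad(|i|\le n^{0.04}).\tag{9}$$

Let $\mathcal D$ consist of the vectors $(d-\delta_1,\dots,d-\delta_s)$ in which exactly $2\lfloor\omega_is/2\rfloor$ of the $\delta_v$ equal $i$ for each $1\le i\le K$, and the others equal 0. Then $|\mathcal D|=(\kappa'+o(1))^s$. All these vectors have the same even sum $\lambda s(s-1)$, where $\lambda=p-t\sqrt{pq/s}+O(1/s)<p$.

Let $\mathcal F$ be the family of graphs with degree vector in $\mathcal D$ in which $\sum_{u\in N(v)}\delta_u\le\mu'ps$ for every vertex $v$. It is closed under relabeling.

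Fix a vector in $\mathcal D$ and a vertex $v$. By Hoeffding's inequality, the pairs at $v$ violate the last condition with $P_\lambda$-probability $e^{-\Omega(s)}$. Given those pairs, the other vertices have the required degrees with probability $O(b_{s-1}^{s-1})=O(\sqrt s\,b_s^s)$, by Lemma 1. Comparing with (3), we get

$$P_\lambda(\mathcal F)=\Theta(|\mathcal D|\,b_s^s).\tag{10}$$

Call an $s$-set $S$ *good* if $G(S)\in\mathcal F$ and $d_S(v)>d$ for all $v\notin S$. A good set has value $1/p+o(1)$. For $K=0$ it is a binary local maximum, by Corollary 1. For general $K$, a vertex $v\in S$ satisfies

$$a_S(v)=\sum_{u\in N(v)\cap S}\frac1{(d+1-\delta_u)^2}\le\frac{d+2\mu'+o(1)}{(d+1)^2}<\frac1{d+1}\le\frac1{1+d_S(v)}.$$

A vertex $v\notin S$ satisfies $a_S(v)\ge1/(d+1)>1/(1+d_S(v))$. So by Theorem 1, good sets are continuous local maxima.

**Moments.** Let $X$ count the good sets. By (2), (10) and (5),

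$$\mathbb EX=\binom nsP_p(\mathcal F)(1-\rho)^{n-s}=e^{o(s)}\Big(\frac{en\kappa'}{s\sqrt{2\pi pqs}}\Big)^se^{-t^2s/4-s/2}=(e/c+o(1))^s.$$

By Chebyshev's inequality, it remains to prove $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$.

Consider $s$-sets $S,S'$ whose intersection $W$ has $r$ vertices. Then $\mathbb EX^2/(\mathbb EX)^2=\sum_rw_rR_r$, where

$$w_r=\binom sr\binom{n-s}{s-r}\Big/\binom ns\le\Big(\frac{es^2}{rn}\Big)^r,\qquad R_r=\frac{P(S,S'\text{ good})}{P(S\text{ good})^2}.$$

If both sets are good, three independent events occur:

- $\mathcal A_1$: both $G(S)$ and $G(S')$ lie in $\mathcal F$;
- $\mathcal A_2$: each vertex outside $S\cup S'$ has more than $d$ neighbors in each of the two sets;
- $\mathcal A_3$: all degrees in the bipartite graph between $S\setminus W$ and $S'\setminus W$ exceed $d-r$.

For a graph $H$ on $W$, let $\Gamma(H)=P_p(\mathcal F\mid H)/P_p(\mathcal F)$, where we condition on $G(W)=H$. Then $\mathbb E\Gamma=1$ and $P(\mathcal A_1)=P_p(\mathcal F)^2\,\mathbb E\Gamma^2$. Both $P_p$ and $P_\lambda$ are uniform on $\mathcal F$, so

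$$\Gamma(H)=\frac{P_\lambda(H)}{P_p(H)}\cdot\frac{P_\lambda(\mathcal F\mid H)}{P_\lambda(\mathcal F)}.$$

Suppose $r\le3s/4$. Given $H$ and a vector in $\mathcal D$, each vertex of $W$ needs a prescribed number of neighbors in $S\setminus W$. Once those edges are exposed, $G(S\setminus W)$ needs a prescribed degree vector. Lemma 1 therefore gives $P_\lambda(\mathcal F\mid H)=O(|\mathcal D|\,b_{s-r}^s)$. Since $(b_{s-r}/b_s)^s=(1-r/s)^{-s/2}\le e^r$, (10) yields

$$\Gamma(H)=O(e^r)\frac{P_\lambda(H)}{P_p(H)},\qquad\mathbb E\Gamma^2=O(e^{2r})\Big(1+\frac{(p-\lambda)^2}{pq}\Big)^{\binom r2}=O(e^{2r})\,n^{(1/2+o(1))r^2/s}.\tag{11}$$

Let $\rho_r$ be the probability that a given vertex outside $S\cup S'$ has at most $d$ neighbors in each set. Then

$$P(\mathcal A_2)=(1-2\rho+\rho_r)^{n-2s+r}\le(1-\rho)^{2n-4s}\exp\big(2n\max(\rho_r-\rho^2,0)\big).\tag{12}$$

For $r\le n^{0.04}$, ignoring the neighbors in $W$ and using (9) gives

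$$\rho_r\le P(\mathrm{Bin}(s-r,p)\le d)^2\le\rho^2(1+O(n^{-1/5})).\tag{13}$$

**Case 1: $r\le r_0:=(\ln n)^{2/3}$.** We show that $R_r\le1+o(1)$ uniformly. Since $\sum w_r=1$, this case then contributes at most $1+o(1)$.

By (11), $\max\Gamma=n^{o(1)}$. We use Shearer's inequality (Chung et al., 1986) in its relative entropy form. It states that if each coordinate lies in exactly $k$ members of a family of coordinate sets, then the relative entropies of the corresponding marginals, with respect to a product measure, sum to at most $k$ times the full relative entropy.

Apply this to $P_p(\cdot\mid\mathcal F)$ and $P_p$, with one coordinate set for each $r$-subset of $S$. By symmetry,

$$\mathbb E[\Gamma\ln\Gamma]\le\binom r2\binom s2^{-1}\ln\frac1{P_p(\mathcal F)}=O\Big(\frac{r^2\ln n}s\Big).$$

Pinsker's inequality gives $\mathbb E|\Gamma-1|\le n^{-1/4+o(1)}$. Hence

$$\mathbb E\Gamma^2\le1+(\max\Gamma)\,\mathbb E|\Gamma-1|=1+o(1).$$

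By (12) and (13), $P(\mathcal A_2)\le(1+o(1))(1-\rho)^{2n-4s}$. It remains to show that $P(\mathcal A_3)\le(1+o(1))(1-\rho)^{2s}$.

View the bipartite graph as a square 0–1 matrix. Say that a row or column *fails* if it has at most $d-r$ ones. By (9), no row fails with probability $(1+o(1))(1-\rho)^s$.

To generate the matrix conditioned on this event, start from an unconditioned matrix and resample each failing row until it does not fail. The number of rows changed is binomial with mean $O(\sqrt{\ln n})$, so it exceeds $\ln n$ with probability at most $1/n$. If at most $\ln n$ rows change and no column fails afterwards, then every original column had more than $d-r-\ln n$ ones. By (9), the latter event has probability $(1+o(1))(1-\rho)^s$. Since $(1-\rho)^s=n^{-o(1)}$, the term $1/n$ is negligible, and the bound on $P(\mathcal A_3)$ follows.

**Case 2: $r_0<r\le3s/4$.** We first check that $n\rho_r=O(r)$. For $r\le n^{0.04}$ this follows from (13). For $r>s/100$ it follows from $n\rho_r\le n\rho\le s/2$.

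In the remaining range, consider $d_S(v)+d_{S'}(v)$ for an outside vertex $v$. It is a sum of independent bounded variables with variance $2pq(s+r)$, and it must fall $2t\sqrt{pqs}$ below its mean. Bernstein's inequality gives

$$\rho_r\le\exp\big(-(1-o(1))\,t^2s/(s+r)\big)\le n^{-0.98},$$

so again $n\rho_r=O(r)$.

Now discard $\mathcal A_3$ and note that $(1-\rho)^{-2s}=e^{O(r)}$. By (11) and (12), for some constant $C$,

$$w_rR_r\le\Big(\frac{C\sqrt{\ln n}}r\,n^{(1/2+o(1))r/s}\Big)^r.$$

For $r\le s/\ln n$, the base is $O(\sqrt{\ln n}/r_0)=o(1)$. For larger $r$, it is at most $n^{-1/2+3/8+o(1)}$. So this case contributes $o(1)$.

**Case 3: $r>3s/4$.** With $k=s-r$,

$$w_rR_r=\frac1{\mathbb EX}\binom sk\binom{n-s}kP(S'\text{ good}\mid S\text{ good}).$$

If $k\le s/\ln^2n$, the binomial coefficients have product at most $n^{2k}=e^{o(s)}$.

Otherwise $k=n^{1/2+o(1)}$. Given $G(S)$ and a vector in $\mathcal D$ for $S'$, each vertex of $W$ needs a prescribed number of neighbors in $S'\setminus W$. The vertices outside $S\cup S'$ must also have more than $d$ neighbors in $S$. Thus

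$$P(S,S'\text{ good})\le P_p(\mathcal F)\,|\mathcal D|\,\big(O(k^{-1/2})\big)^r(1-\rho)^{n-s-k}.$$

So the conditional probability is at most $e^{O(s)}k^{-r/2}$, and

$$w_rR_r\,\mathbb EX\le e^{O(s)}(en/k)^kk^{-r/2}=n^{k/2-r/4+o(s)}\le n^{-s/16+o(s)}.$$

This case therefore contributes at most $e^{o(s)}/\mathbb EX=o(1)$. □

*Proof of Theorem 3.* There are only $O(e^{\sqrt n})=e^{o(\Lambda)}$ sets with fewer than $\sqrt n/\ln n$ vertices. On $\mathcal E$, all other local maxima are counted by the $O(n\ln n)$ variables $X_{s,j}$. By Markov's inequality, whp $X_{s,j}\le n^2\,\mathbb EX_{s,j}$ for all $s$ and $j$. The function $s\mapsto(ez/s)^s$ increases up to its maximum $e^z$ at $s=z$, then decreases, and equals 1 at $s=ez$.

Lemma 3, and Lemma 4 with $c=1$, now give (i).

For (ii), Lemma 3 shows that the terms with $j\ge1$ or $|s-\kappa\Lambda|>\varepsilon\Lambda$ total at most $\exp((\kappa-\Omega(1))\Lambda)$. The remaining local maxima have $S=B$, and hence value $1/p+o(1)$.

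For (iii), the expectations $\mathbb EX_{s,j}$ with $s\ge(e\kappa+\varepsilon)\Lambda$ sum to $o(1)$, and $|S|=s+O(\ln n)$. The matching lower bound is Lemma 4 with $c$ close to $e$.

For (iv), note that $f(S)=f(B)+f(T)\le1/p+o(1)+|T|$. So $f(S)\ge\gamma$ forces $|T|\ge j$, and Lemma 3 gives the upper bound.

For the lower bound in (iv), repeat the following step $j$ times: take the first remaining vertex, and discard it together with its neighbors. The vertices taken form an independent set $T$. Whp, $n'=(q^j+o(1))n$ vertices remain, and they span an unexposed copy of $G(n',p)$. By Lemma 4, this copy has $\exp((\kappa-o(1))\Lambda_{n'})$ local maxima $S'$ of value $1/p+o(1)$, where $\Lambda_{n'}\sim q^{j/2}\Lambda_n$.

Each set $S'\cup T$ is a local maximum of $G$. Indeed, the vertices of $T$ are isolated in $G(S'\cup T)$. Any neighbor of $T$ therefore satisfies the outside condition of Theorems 1 and 2, and the conditions at the other vertices are unchanged. Finally, $f(S'\cup T)=1/p+j+o(1)>\gamma$. □

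## 7. Modified Formulation

Let $A_G$ be the adjacency matrix of $G$ and let $g(x)=f(x)-\frac12x^TA_Gx$. In either neighborhood, the local maxima of $g$ are exactly the maximal independent sets (Balasundaram and Butenko, 2006, Theorems 6 and 7).

**COROLLARY 2.** *Fix $p\in(0,1)$. In $G(n,p)$, for either neighborhood, whp the maximal independent sets form a fraction $\exp(-(\kappa+o(1))\Lambda)$ of the local maxima of $f$. Moreover, all but a fraction $e^{-\Omega(\Lambda)}$ of the local maxima of $f$ are worse than every local maximum of $g$ by a factor $\Omega(\ln n)$.*

*Proof.* We use the classical first moment bounds (Bollobás and Erdős, 1976). The expected number of independent $k$-sets is at most $n^kq^{\binom k2}$, so whp $\alpha(G)=O(\ln n)$. Hence there are at most $\exp(O(\ln^2n))$ maximal independent sets.

A given $k$-set is dominating with probability at most $\exp(-(n-k)q^k)$. So whp every maximal independent set has more than $\frac12\log_{1/q}n$ vertices. Now apply Theorem 3(i) and (ii). □

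## 8. Conclusion

For fixed $p$, the correspondence between maximal independent sets and local maxima of (4) covers only an exponentially small part of the local maxima in $G(n,p)$. A typical local maximum has $\Theta(n^{1/2}(\ln n)^{1/4})$ vertices. Its value $1/p+o(1)$ is asymptotically just Wei's bound for the whole graph. Each additional unit of objective value multiplies the logarithm of the count by $\sqrt{1-p}$.

These results are asymptotic, and they count local maxima without weighting them by their basins of attraction. They therefore do not conflict with the good performance of (4) in the experiments of Balasundaram and Butenko (2006). Whether local search from a random start avoids this large family remains open.

## References

Balasundaram, B. and Butenko, S. (2005), Constructing test functions for global optimization using continuous formulations of graph problems, *Optimization Methods and Software* 20, 439–452.

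Balasundaram, B. and Butenko, S. (2006), On a polynomial fractional formulation for independence number of a graph, *Journal of Global Optimization* 35, 405–421.

Bhamidi, S., Dey, P.S. and Nobel, A.B. (2017), Energy landscape for large average submatrix detection problems in Gaussian random matrices, *Probability Theory and Related Fields* 168, 919–983.

Bollobás, B. and Erdős, P. (1976), Cliques in random graphs, *Mathematical Proceedings of the Cambridge Philosophical Society* 80, 419–427.

Chung, F.R.K., Graham, R.L., Frankl, P. and Shearer, J.B. (1986), Some intersection theorems for ordered sets and graphs, *Journal of Combinatorial Theory, Series A* 43, 23–37.

Coja-Oghlan, A. and Efthymiou, C. (2015), On independent sets in random graphs, *Random Structures and Algorithms* 47, 436–486.

Feller, W. (1968), *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd edn., Wiley, New York.

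Gibbons, L.E., Hearn, D.W., Pardalos, P.M. and Ramana, M.V. (1997), Continuous characterizations of the maximum clique problem, *Mathematics of Operations Research* 22, 754–768.

Hungerford, J.T. and Rinaldi, F. (2019), A general regularized continuous formulation for the maximum clique problem, *Mathematics of Operations Research* 44, 1161–1173.

Krivelevich, M., Sudakov, B. and Wormald, N. (2011), Regular induced subgraphs of a random graph, *Random Structures and Algorithms* 38, 235–250.

Mahdavi Pajouh, F., Balasundaram, B. and Prokopyev, O.A. (2013), On characterization of maximal independent sets via quadratic optimization, *Journal of Heuristics* 19, 629–644.

McKay, B.D. and Wormald, N.C. (1990), Asymptotic enumeration by degree sequence of graphs of high degree, *European Journal of Combinatorics* 11, 565–580.

Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics* 17, 533–540.

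Wei, V.K. (1981), A lower bound on the stability number of a simple graph, Technical Report TM 81-11217-9, Bell Laboratories, Murray Hill, NJ.
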